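# Multiple tests for functional data with many groups, many hypotheses and arbitrary covariance functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiple test of Munko, Ditzhaus, Pauly, Smaga and Zhang for heteroscedastic functional data is justified by a limit theorem for a fixed model. That theorem does not cover (i) a growing number of hypotheses, (ii) a growing number of groups, or (iii) curves whose effective dimension is comparable to the sample size or larger. We treat all three situations with one finite-sample bound for the unchanged procedure. Let $\tau$ be the largest sum of reciprocal sample sizes over the groups entering a single hypothesis. The family-wise error rate exceeds its nominal level by at most $\tau^{1/12}$ times a power of a logarithm. The assumptions concern only one-dimensional marginal distributions, and the bound holds even where the bootstrap is inconsistent. Up to logarithms, we show that the condition on $\tau$ is sharp and determine when the test exhausts its level. For a fixed model, we prove the original limit theorems under finite variances and one further condition, which is also necessary.

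## 1 Introduction

In functional data analysis each observation is a curve, and a basic question is how the mean curves of several groups differ. A common approach computes a classical statistic at each time point and integrates it. Zhang and Liang [20] did this with the F statistic for homoscedastic data. Munko et al. [13] allowed heteroscedasticity and general linear hypotheses by integrating a point-wise Hotelling statistic, which gives the GPH statistic. Their mGPH test calibrates several GPH statistics jointly by a parametric bootstrap, using the equal-level construction of Bühlmann [3]. Their main results, Theorems 3 and 4, state that the vector of statistics and its bootstrap version have the same weak limit. The groups, the hypotheses and the laws of the curves are fixed there. The sample sizes are proportional, and continuity and moment conditions are imposed. A multivariate extension is given in [12].

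Several papers relax some of these restrictions for statistics without point-wise studentization. Decker, Kong and Volgushev [6] bound the family-wise error rate (FWER) of a bootstrap test based on the maximum of exponentially many $L^2$ norms. They require Hölder increments and polynomially decaying Karhunen–Loève scores. Bücher and Decker [2] treat a related change-point problem. For a single $L^2$ statistic, Xu, Zhang and Wu [19] prove an invariance principle under moment conditions on inner products. Wang and Xu [18] construct a two-sample randomization test for arbitrary covariance matrices, under a moment inequality for all quadratic forms. They also observe that usual bootstrap methods misjudge the variance in high dimensions.

We prove an FWER bound for the mGPH test that needs no condition on the dependence between time points, on smoothness, or on the ratios of the variances. The sample sizes may be strongly unbalanced. The bound permits all-pairs comparisons of up to $\exp(m^c)$ groups of size $m$. It also permits single hypotheses involving up to $m/\mathrm{polylog}(m)$ groups, and this range is sharp up to the logarithm. We know of no earlier result of this kind.

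In this generality the bootstrap is not consistent, so a different argument is needed. We show that its error is, to first order, an independent Gaussian noise added to the vector of statistics. Ehrhard's inequality [8] then shows that such noise can only make a simultaneous test of level below $1/2$ conservative, whatever the number of hypotheses.

The proofs use several known ideas: the removal of diagonal terms from quadratic statistics [4], smooth maxima [5], a randomized Lindeberg scheme in the spirit of [7], and Rudelson's bound for sample covariances [17]. For other anti-concentration bounds for maxima of Gaussian norms, see [6, 9].

Section 2 introduces the model. Sections 3 and 4 approximate the statistics and their bootstrap versions. Section 5 contains the main theorem and its sharpness. Section 6 returns to the fixed model, and Section 7 discusses limitations. All proofs are in the supplement.

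## 2 The Heteroscedastic Testing Problem

### 2.1 Model and Hypotheses

Let $(\mathcal T,\mu)$ be a probability space with separable $L^2(\mu)$, such as an interval or a finite grid. We observe $k$ independent samples of jointly measurable processes
$$x_{i1},\dots,x_{in_i}\sim \mathrm{SP}(\eta_i,\gamma_i)\quad\text{i.i.d.},\qquad i=1,\dots,k,$$
with mean functions $\eta_i$ and covariance functions $\gamma_i$. Throughout, $0<\sigma_i^2(t):=\gamma_i(t,t)<\infty$. Put $n=\sum_in_i$ and $X_{ij}=(x_{ij}-\eta_i)/\sigma_i$.

Given matrices $H_\ell$ with $k$ columns and ranks $r_\ell\ge1$, we test
$$\mathcal H_{0,\ell}:\ H_\ell\eta(t)=c_\ell(t)\ \text{ for all }t,\qquad \ell=1,\dots,R.$$
Let $I_\ell$ index the nonzero columns of $H_\ell$. The design enters our bounds through
$$\tau=\max_{\ell\le R}\ \sum_{i\in I_\ell}\frac1{n_i}.$$

### 2.2 Assumptions

Write $\|\xi\|_q=(\mathrm E|\xi|^q)^{1/q}$.

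**Assumption 1.** There is a constant $K\ge2$ with the following properties.

- **(B1)** $\|X_{i1}(t)\|_q\le(Kq)^K$ for all $i$, $t$ and $q\ge1$.
- **(B2)** Either (a) $\mathrm E|X_{i1}(t)-X_{i2}(t)|^{-1/K}\le K$ for all $i$ and $t$, or (b) $\mathcal T$ consists of $J$ points.

In case (a) we set $J=1$. In both cases,
$$L=\log(RnJ).$$

**Remark 1.** Condition (B1) allows sub-exponential and Weibull-type tails. Condition (B2) keeps very small sample variances from dominating the integral. Version (a) holds if the standardized marginal densities are uniformly bounded. All Gaussian processes with positive variances satisfy Assumption 1 with one common $K$.

## 3 The GPH Statistics

Let $\hat\eta$ and $\hat\gamma_i$ be the sample mean and unbiased sample covariance functions. Put $\hat D(t)=\operatorname{diag}(\hat\gamma_i(t,t)/n_i)$. The GPH statistic of [13] is
$$T(H,c)=\int \mathrm{TF}_{H,c}\,d\mu,\qquad \mathrm{TF}_{H,c}=(H\hat\eta-c)^\top(H\hat DH^\top)^+(H\hat\eta-c).$$
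We write $T_\ell=T(H_\ell,H_\ell\eta)$ and denote its integrand by $\mathrm{TF}_\ell$. This is the observed statistic whenever $\mathcal H_{0,\ell}$ is true.

Let $D(t)=\operatorname{diag}(\sigma_i^2(t)/n_i)$, and let $\Pi_\ell(t)$ be the orthogonal projection onto the range of $D(t)^{1/2}H_\ell^\top$. Let $Z=(Z_1,\dots,Z_k)^\top$ consist of independent centered Gaussian elements of $L^2(\mu)$ with the covariances of $X_{11},\dots,X_{k1}$. Denote by $s_\ell$ the Hilbert–Schmidt norm of the covariance operator of $\Pi_\ell Z$ on $L^2(\mu;\mathbb R^k)$. Further, put
$$h_{\ell i}=\int\Pi_{\ell,ii}\,d\mu,\qquad \nu_\ell^2=\sum_i\frac{h_{\ell i}^2}{n_i},\qquad \omega_\ell=s_\ell+\nu_\ell .$$
The ratio $r_\ell^2/s_\ell^2$ is the effective dimension for hypothesis $\ell$. Define
$$\bar T=\Big(\frac{T_\ell-r_\ell}{\omega_\ell}\Big)_{\ell\le R},\qquad Q=\Big(\frac{\|\Pi_\ell Z\|^2-r_\ell}{\omega_\ell}\Big)_{\ell\le R}.$$

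Inequalities between vectors, and additions of scalars to vectors, are understood coordinate-wise. Two random vectors $U,U'$ are *$(\varepsilon,\delta)$-close* if
$$\mathrm P(U\le x)\le \mathrm P(U'\le x+\varepsilon)+\delta\qquad\text{for all }x\in\mathbb R^R,$$
and the same holds with $U$ and $U'$ interchanged.

**Theorem 1.** *Under Assumption 1 there is $C=C(K)$ such that, if $\varepsilon:=CL^C\tau^{1/12}\le1$, then $\bar T$ and $Q$ are $(\varepsilon,e^{-2L})$-close.*

The error probability $e^{-2L}$ is smaller than $R^{-2}$. The theorem is therefore informative at marginal levels of order $1/R$, which a multiple test may need.

## 4 Parametric Bootstrap

Given the data, draw independent centered Gaussian processes $x^*_{i1},\dots,x^*_{in_i}$ with covariance $\hat\gamma_i$. Let $T_\ell^*$ be the statistic $T(H_\ell,0)$ computed from them, with the variances re-estimated as in [13]. Put $\bar T^*=((T_\ell^*-r_\ell)/\omega_\ell)_\ell$. A star on $\mathrm P$ or $\mathrm E$ denotes conditioning on the data.

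Let $N\sim\mathcal N(0,\Lambda)$ be independent of $Q$, where
$$\Lambda_{\ell\ell'}=\frac{2}{\omega_\ell\omega_{\ell'}}\sum_i\frac1{n_i}\,\mathrm E\Big[\int\Pi_{\ell,ii}X_{i1}^2\,d\mu\int\Pi_{\ell',ii}X_{i1}^2\,d\mu\Big].$$
Jensen's inequality and (B1) give
$$2\nu_\ell^2/\omega_\ell^2\le\Lambda_{\ell\ell}\le C\nu_\ell^2/\omega_\ell^2.\tag{1}$$

**Theorem 2.** *Under Assumption 1 there is $C=C(K)$ with the following property. If $\varepsilon:=CL^C\tau^{1/12}\le1$, then, with probability at least $1-e^{-2L}$, the conditional law of $\bar T^*$ is $(\varepsilon,e^{-2L})$-close to the law of $Q+N$.*

Thus the bootstrap approximates the law of $Q+N$, whereas the statistics follow that of $Q$.

## 5 Multiple Tests

Let $\hat q_\ell(\beta)$ be the conditional $(1-\beta)$-quantile of $T_\ell^*$, and put
$$\tilde\beta=\sup\{\beta:\ \mathrm P^*(\exists\,\ell:\ T_\ell^*>\hat q_\ell(\beta))\le\alpha\}.$$
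The mGPH test rejects $\mathcal H_{0,\ell}$ if $T(H_\ell,c_\ell)>\hat q_\ell(\tilde\beta)$. Define
$$\mathrm{Err}=\mathrm P\big(\exists\,\ell:\ T_\ell>\hat q_\ell(\tilde\beta)\big).$$
The critical values do not depend on $\eta$. Hence $\mathrm{Err}$ bounds the FWER for every configuration of true and false hypotheses, with equality if all are true. It is also the non-coverage probability of the associated simultaneous confidence regions.

**Theorem 3 (main result).** *Let $0<\alpha<1/2$. Under Assumption 1 there is $C=C(K,\alpha)$ such that the following statements hold for all $k$, $R$, sample sizes and covariance functions.*

**(a)** $\ \mathrm{Err}\le\alpha+CL^C\tau^{1/12}$.

**(b)** $\ \mathrm{Err}\ge\alpha-CL^C\big(\tau^{1/12}+\max_\ell\nu_\ell/s_\ell\big)$.

**(c)** *Consider a sequence of models with $K$ and $R$ fixed and $L^C\tau^{1/12}\to0$. If $\liminf\max_\ell\nu_\ell/s_\ell>0$, then $\limsup\mathrm{Err}<\alpha$.*

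**Remark 2 (Designs).** For Tukey or Dunnett comparisons with all $n_i\ge m$, we have $\tau\le2/m$. The FWER is then asymptotically controlled if $\log(nJ)\le m^c$, for some $c=c(K,\alpha)>0$. For hypotheses involving all $k$ groups, each of size $m$, it suffices that $k\le m/L^{C'}$ for a suitable $C'$.

**Remark 3 (Exactness).** Suppose each hypothesis involves boundedly many groups of size $m$. By (b), the test exhausts its level if the effective dimensions are smaller than $m$ by a suitable power of $L$. By (c), for fixed $R$ it does not if one of them is of order $m$ or larger. For example, take one Gaussian sample with $J$ independent time points and $J/n\to c\in(0,\infty)$. Theorems 1 and 2 give the limiting size $1-\Phi(z_{1-\alpha}\sqrt{1+c})$. This is about $1\%$ for $c=1$ and $\alpha=5\%$.

**Remark 4 (Monte Carlo).** With $B$ bootstrap replicates, (a) and (b) hold with the additional error $CR\sqrt{L/B}$. This is shown at the end of the proof of Theorem 3.

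The next theorem shows that the condition on $\tau$ cannot be weakened by more than a logarithmic factor. It also shows that bounded fourth moments cannot replace (B1).

**Theorem 4.** *Fix $\alpha\in(0,1/2)$ and let $R=1$.*

**(a)** *Let $H_1$ be the $k\times k$ identity matrix, $n_i=m$, and $\mu$ uniform on $m$ points. Let all $X_{ij}(t)$ be independent standardized exponential variables, so that Assumption 1 holds. If $m\to\infty$ and $\tau=k/m\to\infty$, then $\mathrm{Err}\to1$.*

**(b)** *For every $\alpha'<1$ there is a sequence of one-sample models with $n\to\infty$, satisfying (B2)(a) and $\sup_{n,t}\mathrm EX_{11}(t)^4<\infty$, for which $\liminf\mathrm{Err}\ge\alpha'$.*

## 6 The Fixed Model

Condition (B1) is stronger than the moment assumptions of [13]. For a fixed model it is not needed. Put
$$W_i(t)=\hat\gamma_i(t,t)/\sigma_i^2(t),\qquad \mathcal B=\{t:\ \max_i|W_i(t)-1|>1/2\}.$$

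**Theorem 5.** *Fix $\mu$, $k$, the matrices $H_\ell$ and the laws of the processes, and let $n_i/n\to p_i>0$ as $n\to\infty$. Assumption 1 is not imposed. Let $T^\infty=(\|\Pi_\ell^\infty Z\|^2)_\ell$, where $\Pi_\ell^\infty$ is defined like $\Pi_\ell$ with $p_i$ in place of $n_i$.*

**(a)** *The conditional law of $(T^*_\ell)_\ell$ converges weakly to that of $T^\infty$, in probability.*

**(b)** *$(T_\ell)_\ell$ converges in distribution to $T^\infty$ if and only if $\int_{\mathcal B}\mathrm{TF}_\ell\,d\mu\to0$ in probability for every $\ell$.*

Up to the normalization of $\mu$, the vector $T^\infty$ is the limit in [13]. Under the assumptions of that paper, $\sup_t|W_i(t)-1|\to0$ in probability [13, Lemma S2], so $\mathcal B$ is empty with probability tending to one. Theorem 5 therefore contains its Theorems 1–4. In particular, the bootstrap limit needs neither continuity nor fourth moments.

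## 7 Discussion and Outlook

The mGPH test controls the FWER uniformly over all covariance functions, for many groups and many hypotheses. A large effective dimension makes it conservative. In contrast, a hypothesis that involves too many groups can make it reject with probability close to one.

We have not optimized the exponent $1/12$ or the power of $L$, and the constants are not meant for numerical use. The weakest tail condition for Theorem 3 remains open: bounded fourth moments are insufficient, and (B1) is sufficient. It would also be useful to remove the noise $N$ from the bootstrap without losing uniform validity.

---

# Supplement

## S1 Auxiliary Results

We delete groups that belong to no $I_\ell$ and put $\theta=\tau^{1/4}$, so that $n_i^{-1/2}\le\theta^2$. In the proofs of Theorems 1–3 we may assume that $L^C\tau$ is as small as needed. Constants $C$ may change from line to line. For operators, $\|\cdot\|$ is the operator norm.

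For deterministic $\zeta\ge0$, write $\xi\prec\zeta$ if $\|\xi\|_q\le q^C\zeta$ for all $q\ge L$, uniformly in $t$ and in all indices. This is a moment version of the stochastic domination used in random matrix theory. A quantity is *negligible* if it is at most $e^{-C'L}$, where $C'$ can be prescribed at the cost of enlarging $C$. We use the following rules.

- By the Hölder and Minkowski inequalities, $\prec$ is preserved under products, sums and integrals. Since $q\ge L$, it is also preserved under maxima of at most $e^{2L}$ variables.
- By Markov's inequality, $\xi\prec\zeta$ implies $|\xi|\le L^C\zeta$ outside an event of negligible probability. By Cauchy–Schwarz, such an event contributes negligibly to the expectation of any variable that is $\prec e^{CL}$.
- A centered Gaussian polynomial of degree at most two is $\prec$ its standard deviation, by hypercontractivity.

Since $\sum_ih_{\ell i}=r_\ell\ge1$, Cauchy–Schwarz gives $\omega_\ell\ge n^{-1/2}$. Hence powers of $k,n,R,J,1/\tau$ and $1/\omega_\ell$ do not affect negligibility.

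We write $U\approx U'$ if the two vectors are $(L^C\theta^{1/3},\delta)$-close with negligible $\delta$. This relation can be chained finitely often. It holds if $|U-U'|_\infty\le L^C\theta^{1/3}$ outside an event of negligible probability.

**Lemma S1.** *Let $\xi_a$ be at most $n$ independent centered elements of a separable Hilbert space. Let $\|\xi_a\|\prec\sigma$ and $\mathcal K=\sum_a\operatorname{Cov}\xi_a$.*

1. $\|\sum_a\xi_a\|\prec(\operatorname{tr}\mathcal K)^{1/2}+\sigma$.
2. *For disjoint index sets $P_1,P_2$ and a bounded operator $\mathcal M$,*
$$\Big\langle\sum_{a\in P_1}\xi_a,\ \mathcal M\sum_{b\in P_2}\xi_b\Big\rangle\prec\|\mathcal M\|(\|\mathcal K\|_{HS}+\sigma^2).$$
3. $\sum_{a\ne b}\langle\xi_a,\xi_b\rangle\prec\|\mathcal K\|_{HS}+\sigma^2$.

*Proof.* The Rosenthal inequality of Pinelis [16, Theorem 4.1] states that, for $q\ge2$,
$$\Big\|\,\big\|\textstyle\sum_a\xi_a\big\|\,\Big\|_q\le C\sqrt q\,(\operatorname{tr}\mathcal K)^{1/2}+Cq\,\big\|\max_a\|\xi_a\|\,\big\|_q .$$
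This gives 1.

For 2, let $\xi'=\sum_{b\in P_2}\xi_b$ and apply the inequality conditionally on $\xi'$. It remains to bound $\|\mathcal K^{1/2}\mathcal M\xi'\|$ and $\langle\xi_a,\mathcal M\xi'\rangle$ for $a\in P_1$. By 1, the first is $\prec\|\mathcal M\|(\|\mathcal K\|_{HS}+\|\mathcal K\|^{1/2}\sigma)$. Conditioning on $\xi_a$ shows that the second is $\prec\|\mathcal M\|\sigma(\|\mathcal K\|^{1/2}+\sigma)$.

The sum in 3 is four times the average of the expression in 2, with $\mathcal M$ the identity, over all partitions of the indices into two sets. ∎

For $z\in\mathbb R^R$ and $\phi=\theta^{-1/3}$, define
$$f(x)=\Big(1+\sum_\ell e^{\phi(x_\ell-z_\ell)}\Big)^{-1},\qquad f_\ell=-\partial_\ell f\ge0.$$

**Lemma S2.** *We have $\sum_\ell f_\ell\le\phi$, $\ f_\ell(x+v)\le e^{3\phi|v|_\infty}f_\ell(x)$, and*
$$\sum_{\ell,\ell'}|\partial_\ell\partial_{\ell'}f|\le3\phi\sum_\ell f_\ell,\qquad |D^3f[v,v,v]|\le13\phi^2\sum_\ell f_\ell|v_\ell|^3.$$
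*Moreover, let $(U_u)_{u\in[0,1]}$ be random vectors such that $\mathrm Ef(U_u)$ is continuous in $(u,z)$ and continuously differentiable for $0<u<1$. Suppose that, for all $z$,*
$$\Big|\frac{d}{du}\mathrm Ef(U_u)\Big|\le L^C\theta^{1/3}\,\mathrm E\sum_\ell f_\ell(U_u)+\text{negligible}.\tag{S1}$$
*Then $U_0\approx U_1$.*

*Proof.* Put $w_\ell=f(x)e^{\phi(x_\ell-z_\ell)}$, so that $f+\sum_\ell w_\ell=1$. Then
$$f_\ell=\phi fw_\ell,\qquad \partial_\ell\partial_{\ell'}f=\phi^2f\,(2w_\ell w_{\ell'}-\mathbb 1\{\ell=\ell'\}w_\ell),$$
which gives the first three bounds.

Next, $f(x+uv)=f(x)/M(u)$, where $M$ is the moment generating function of a variable equal to $\phi v_\ell$ with probability $w_\ell$ and to zero otherwise. At zero, $(1/M)'''=-M'''+6M'M''-6M'^3$. Each of the three products is bounded by the third absolute moment, which gives the fourth bound.

Let $g(u,z)=\mathrm Ef(U_u)$ and $w=L^C\theta^{1/3}$. Since $\partial_{z_\ell}g=\mathrm Ef_\ell(U_u)$, condition (S1) shows that, up to negligible errors, $g(u,z+uw)$ increases in $u$ and $g(u,z+(1-u)w)$ decreases in $u$. Thus
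$$g(0,z)\le g(1,z+w)+\text{negligible},\qquad g(1,z)\le g(0,z+w)+\text{negligible}.$$
Finally, up to a negligible error, $f$ lies between the indicators of $\{x\le z-CL/\phi\}$ and $\{x\le z+CL/\phi\}$. ∎

**Lemma S3.** *Let $F$ be the distribution function of $Q$. For all $x,v\in\mathbb R^R$,*
$$\tfrac12\{F(x+v)+F(x-v)\}\le\max\{F(x),\tfrac12\}.\tag{S2}$$
*Consequently, $\mathrm P(Q+N\le x)\le\max\{F(x),\tfrac12\}$.*

*Proof.* Ehrhard's inequality ([8]; [1, Section 4.2] for infinite dimensions) states that a Gaussian measure $\gamma$ satisfies
$$\Phi^{-1}\gamma\big(\tfrac12(A+A')\big)\ge\tfrac12\{\Phi^{-1}\gamma(A)+\Phi^{-1}\gamma(A')\}$$
for closed convex sets $A,A'$ of positive measure.

The claim is trivial if $F(x)=1$ or if one of $F(x\pm v)$ vanishes. Otherwise, since each $Q_\ell$ is a convex function of $Z$,
$$\Phi^{-1}F(x+v)+\Phi^{-1}F(x-v)\le2g,\qquad g=\max\{\Phi^{-1}F(x),0\}.$$
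For $g\ge0$ and real $u$, we have $\Phi(g+u)+\Phi(g-u)\le2\Phi(g)$. This proves (S2). Now substitute $v=N$, take expectations and use the symmetry of $N$. ∎

**Lemma S4.** *Let $\tilde Q=Q+N$, and let $x_\ell\ge\operatorname{med}(\tilde Q_\ell)-1/100$ for all $\ell$. For every $u>0$,*
$$\mathrm P(\tilde Q\le x+u)-\mathrm P(\tilde Q\le x)\le CL^2u+\text{negligible}.$$

*Proof.* Represent $(Z,N)$ linearly by an i.i.d. standard normal sequence $z$, and let $\nabla$ be the gradient in $z$.

*Step 1: the gradient is not small above the median.* Fix $\ell$. After a rotation,
$$\tilde Q_\ell=\sum_{j\ge1}\lambda_j(z_j^2-1)+\sigma z_0,\qquad |\nabla\tilde Q_\ell|^2=4\sum_j\lambda_j^2z_j^2+\sigma^2,$$
with $\lambda_j\ge0$. By (1), $1\le2\sum_j\lambda_j^2+\sigma^2\le C$. Put
$$\kappa=C'L,\qquad \lambda_*=10^{-4}/\kappa,\qquad v=\sigma^2+\sum_{\lambda_j<\lambda_*}\lambda_j^2.$$
By [10, Lemma 1], for $a_j\ge0$ the sum $\sum_j a_j(z_j^2-1)$ falls below $-2|a|_2\sqrt\kappa$ with probability at most $e^{-\kappa}$. It exceeds $2|a|_2\sqrt\kappa+2|a|_\infty\kappa$ with probability at most $e^{-\kappa}$.

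Suppose $v\ge16\lambda_*^2\kappa$. Apply the lower bound with $a_j=\lambda_j^2\mathbb 1\{\lambda_j<\lambda_*\}$. Outside probability $e^{-\kappa}$, it gives
$$|\nabla\tilde Q_\ell|^2\ge v-2\lambda_*\sqrt{v\kappa}\ge v/2\ge1/(CL).$$

Suppose instead that $v<16\lambda_*^2\kappa$. Put $\Gamma=\sum_{\lambda_j\ge\lambda_*}\lambda_jz_j^2$ and $\lambda_+=\mathrm E\Gamma$. Then $\lambda_+\ge((1-2v)/2)^{1/2}\ge0.7$. Outside probability $4e^{-\kappa}$,
$$|\tilde Q_\ell-(\Gamma-\lambda_+)|\le16\lambda_*\kappa=0.0016.$$
Since $\mathrm Ee^{-8\Gamma/\lambda_+}\le17^{-1/2}$, we have $\mathrm P(\Gamma\le\lambda_+/16)\le(e/17)^{1/2}<0.4$. Hence $\operatorname{med}(\tilde Q_\ell)\ge\lambda_+/16-\lambda_+-0.0016$. Outside the exceptional event, $\tilde Q_\ell\ge x_\ell$ therefore forces $\Gamma\ge0.03$, and then $|\nabla\tilde Q_\ell|^2\ge4\lambda_*\Gamma\ge1/(CL)$.

*Step 2: integration by parts.* The operator $\mathcal L=z\cdot\nabla-\Delta$ satisfies $\mathcal L\tilde Q_\ell=2Q_\ell+N_\ell$. Put
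$$M=\max_\ell(\tilde Q_\ell-x_\ell),\qquad M_\rho=\rho^{-1}\log\sum_\ell e^{\rho(\tilde Q_\ell-x_\ell)}.$$
The log-sum-exp function is convex, and its gradient is a probability vector. Thus $\mathcal LM_\rho\le\max_\ell\mathcal L\tilde Q_\ell$.

Choose a smooth nondecreasing $\psi$ with values in $[0,1]$ and $\psi'\ge1/(3u)$ on $[0,u]$. Gaussian integration by parts gives
$$\mathrm E\,\psi'(M_\rho)|\nabla M_\rho|^2=\mathrm E\,\psi(M_\rho)\mathcal LM_\rho\le\mathrm E\max_\ell|2Q_\ell+N_\ell|\le CL.$$
Two distinct Gaussian polynomials agree with probability zero. Hence, as $\rho\to\infty$, $\nabla M_\rho$ converges almost surely to $\nabla\tilde Q_{\ell^*}$, where $\ell^*$ is a maximizing index. Fatou's lemma yields
$$\mathrm E\,\mathbb 1\{0<M\le u\}|\nabla\tilde Q_{\ell^*}|^2\le CLu.$$
Step 1 and a union bound over $\ell$ complete the proof. ∎

## S2 Proofs

We index the observations by $a,b,c$, and write $a\in i$ if observation $a$ belongs to group $i$. Put
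$$S_i=n_i^{-1/2}\sum_{a\in i}X_a,\qquad V_i=n_i^{-1}\sum_{a\in i}(X_a^2-1).$$
Then
$$W_i-1=V_i+\frac{1+V_i-S_i^2}{n_i-1}.\tag{S3}$$
Let $y_\ell=\Pi_\ell S$, and regard $A_\ell=\Pi_\ell\operatorname{diag}(W)\Pi_\ell$ as a map on the range of $\Pi_\ell(t)$. If all $W_i(t)>0$, then
$$\mathrm{TF}_\ell=y_\ell^\top A_\ell^{-1}y_\ell\le\sum_iS_i^2/W_i.\tag{S4}$$
For the equality, factor $H_\ell D^{1/2}=GO^\top$, where $G$ has full column rank and $O$ has orthonormal columns. The factor $G$ cancels. For the inequality, maximize $2v^\top S-v^\top\operatorname{diag}(W)v$ first over the range of $\Pi_\ell$ and then over $\mathbb R^k$.

For $a\in i$, define
$$Y_a^\ell=(n_i\omega_\ell)^{-1/2}X_a\Pi_\ell e_i\in L^2(\mu;\mathbb R^k),\qquad \mathcal C^a_{\ell\ell'}=\mathrm E\,Y_a^\ell\otimes Y_a^{\ell'},\qquad \mathcal C_{\ell\ell'}=\sum_a\mathcal C^a_{\ell\ell'},$$
and put $b_a^\ell=h_{\ell i}/(n_i\omega_\ell)$. Then
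$$\|Y_a^\ell\|^2\prec b_a^\ell\le\theta^2,\qquad \sum_a(b_a^\ell)^2\le1,\qquad \sum_i\frac{h_{\ell i}}{n_i}\le\theta^2\omega_\ell,\tag{S5}$$
$$\|\mathcal C_{\ell\ell'}\|_{HS}\le1,\qquad \sum_a\|\mathcal C^a_{\ell\ell'}\|_{HS}^2\le\tau.\tag{S6}$$
The last bound in (S5) is Cauchy–Schwarz. For (S6) with $\ell=\ell'$, note that the $\mathcal C^a_{\ell\ell}$ are positive and constant within groups, and that $\|\sum_iP_i\|_{HS}^2\ge\sum_i\|P_i\|_{HS}^2$ for positive operators. The case $\ell\neq\ell'$ follows from Cauchy–Schwarz.

**Lemma S5.** *Let $U_\ell=\sum_{a\ne b}\langle Y_a^\ell,Y_b^\ell\rangle$. Under Assumption 1, $|\bar T-U|_\infty\le L^C\theta$ outside an event of negligible probability.*

*Proof.* Fix $\ell$, drop it from the notation, and put $\pi_i=\Pi_{ii}=\sum_{i'}\Pi_{ii'}^2$. Lemma S1 and (S3) give, at each $t$,
$$S_i\prec1,\qquad V_i\prec n_i^{-1/2},\qquad W_i-1-V_i\prec n_i^{-1},\qquad y_i\prec\pi_i^{1/2}.$$
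Call a term a *remainder* if it is $\prec\sum_i\pi_i/n_i$. By (S5), its integral is $\prec\theta^2\omega$.

*Step 1: the set $\mathcal B$.* The probability $\mathrm P(t\in\mathcal B)$ is negligible, uniformly in $t$. Under (B2)(b), $\mathcal B$ is therefore empty outside an event of negligible probability.

Under (B2)(a), put $g=\lfloor n_i/2\rfloor$ and $d_j=X_{i,2j}-X_{i,2j-1}$. The arithmetic–geometric mean inequality gives $W_i\ge\frac14\prod_{j\le g}|d_j|^{2/g}$. By independence and Jensen's inequality,
$$\mathrm EW_i^{-q}\le4^qK^{2qK}\qquad\text{if }g\ge2qK.\tag{S7}$$
So (S4) gives $\|\mathrm{TF}(t)\|_2\le Ck$, and $\mathrm E\int_{\mathcal B}\mathrm{TF}\,d\mu$ is negligible. In both cases, the polynomial expressions below also contribute negligibly on $\mathcal B$.

*Step 2: expansion.* Off $\mathcal B$, write $A=I+E$. Then $A^{-1}=I-E+EA^{-1}E$, and
$$0\le y^\top EA^{-1}Ey\le2\sum_i(W_i-1)^2y_i^2,$$
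which is a remainder. Up to remainders, therefore,
$$\mathrm{TF}-r=\Big\{|y|^2-\sum_i\pi_i(1+V_i)\Big\}-\sum_iV_i(y_i^2-\pi_i).$$
The integral of the term in braces is exactly $\omega U$.

Let $u_a=\sqrt\omega\,Y_a$ have coordinates $u_{a,i}$. Then $y=\sum_au_a$ and
$$y_i^2-\pi_i=\sum_{a\ne b}u_{a,i}u_{b,i}+\sum_{i'}\Pi_{ii'}^2V_{i'}.$$
Since $|\sum_{i,i'}\Pi_{ii'}^2V_iV_{i'}|\le\sum_i\pi_iV_i^2$ is a remainder, it remains to bound the integral of
$$\sum_i\frac1{n_i}\sum_{c\in i}(X_c^2-1)\sum_{a\ne b}u_{a,i}u_{b,i}.\tag{S8}$$

*Step 3: terms with $c\in\{a,b\}$.* For $c\in i$ we have $u_{c,i}=n_i^{-1/2}\pi_iX_c$. These terms therefore sum to
$$2\sum_i\frac{\pi_iy_i}{\sqrt{n_i}}\cdot\frac1{n_i}\sum_{c\in i}(X_c^3-X_c)-2\sum_i\frac{\pi_i^2}{n_i^2}\sum_{c\in i}(X_c^4-X_c^2).$$
Up to remainders this equals $\sum_ig_iy_i$, where $g_i=2\pi_in_i^{-1/2}\mathrm EX_{i1}^3$. By (S5), $\|g\|^2\le C\theta^2\omega$. Lemma S1 gives
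$$\langle g,y\rangle\prec\|g\|\,(s^{1/2}+\theta\omega^{1/2})\le C\theta\omega.$$

*Step 4: distinct $a,b,c$.* The integral of these terms is 27 times the average of $\langle y^{(1)},\operatorname{diag}(V^{(3)})y^{(2)}\rangle$ over all partitions of the observations into three sets. Here a superscript restricts the defining sum to the corresponding set. For each partition the three factors are independent, and $V_i^{(3)}(t)\prec\theta^2$.

Split $V^{(3)}$ according to whether its entries exceed $L^C\theta^2$ in absolute value. The large entries contribute a term with negligible absolute expectation. Conditionally on $V^{(3)}$, the other entries define a multiplication operator of norm at most $L^C\theta^2$. By Lemma S1, their contribution is $\prec\theta^2\omega$. Both bounds are preserved when we average over partitions.

Markov's inequality and a union bound over $\ell$ finish the proof. ∎

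**Proof of Theorem 1.** Let $G_a=(G_a^\ell)_\ell$ be independent centered Gaussian elements with the covariances of $Y_a=(Y_a^\ell)_\ell$. They also satisfy $\|G_a^\ell\|^2\prec b_a^\ell$. For $u\in[0,1]$, let $\zeta_a$ have the law of $Y_a$ with probability $u$ and that of $G_a$ otherwise. Take all these variables independent, and put
$$U^u=\Big(\sum_{a\ne b}\langle\zeta_a^\ell,\zeta_b^\ell\rangle\Big)_\ell,\qquad \Delta_a(v)=\Big(2\Big\langle v^\ell,\sum_{b\ne a}\zeta_b^\ell\Big\rangle\Big)_\ell.$$
The vector $U_{-a}=U^u-\Delta_a(\zeta_a)$ does not depend on $\zeta_a$. Differentiating the product of the mixture laws gives
$$\frac d{du}\mathrm Ef(U^u)=\sum_a\mathrm E\big[f(U_{-a}+\Delta_a(Y_a))-f(U_{-a}+\Delta_a(G_a))\big].$$
Expand both terms around $U_{-a}$. Conditionally on $\zeta$, the terms of order at most two have equal expectations.

By Lemma S1, $|\Delta_a(v)|_\infty\prec\theta$ for $v\in\{Y_a,G_a,\zeta_a\}$. Outside an event of negligible probability, all these increments are thus at most $L^C\theta\le1/\phi$. On the good event, Lemma S2 bounds the two Taylor remainders by
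$$L^C\phi^2\theta\sum_\ell f_\ell(U^u)\{\Delta_a^\ell(Y_a)^2+\Delta_a^\ell(G_a)^2\}.$$
The exceptional event contributes negligibly. For each $\ell$, Lemma S1, (S5) and (S6) give
$$\sum_a\mathrm E\big[\Delta_a^\ell(Y_a)^2+\Delta_a^\ell(G_a)^2\,\big|\,\zeta\big]\le16\Big\|\mathcal C_{\ell\ell}^{1/2}\sum_b\zeta_b^\ell\Big\|^2+16\sum_a\|\mathcal C^a_{\ell\ell}\|\,\|\zeta_a^\ell\|^2\prec1.$$
Since $\phi^2\theta=\theta^{1/3}$, condition (S1) holds. Hence $U\approx U^0$.

Finally,
$$U_\ell^0=\Big(\Big\|\sum_aG_a^\ell\Big\|^2-\operatorname{tr}\mathcal C_{\ell\ell}\Big)-\sum_a\big(\|G_a^\ell\|^2-\operatorname{tr}\mathcal C^a_{\ell\ell}\big).$$
The first terms have the joint law of $Q$. The last sum is a Gaussian polynomial with variance at most $2\tau$, by (S6). Together with Lemma S5, this gives $\bar T\approx U\approx U^0\approx Q$. ∎

For the bootstrap, put $S_i^*=n_i^{-1/2}\sum_jx_{ij}^*/\sigma_i$ and $y_\ell^*=\Pi_\ell S^*$. Given the data, $G^*=(y_\ell^*/\sqrt{\omega_\ell})_\ell$ is centered Gaussian. Denote its covariance operator by $\hat{\mathcal C}$, and put $\mathcal D=\hat{\mathcal C}-\mathcal C$.

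**Lemma S6.** *Uniformly in $\ell$ and $\ell'$,*
$$\|\mathcal D_{\ell\ell'}\|_{HS}\prec1,\qquad \|\mathcal D_{\ell\ell'}\|+|\langle\mathcal D_{\ell\ell'},\mathcal C_{\ell\ell'}\rangle_{HS}|+\big|2\|\mathcal D_{\ell\ell'}\|_{HS}^2-\Lambda_{\ell\ell'}\big|\prec\theta.$$

*Proof.* Fix the pair, and let $Y_a=(Y_a^\ell,Y_a^{\ell'})$. On this pair of blocks, with $\mathcal C^0=\sum_aY_a^{\otimes2}$,
$$\hat{\mathcal C}=\mathcal C^0+\sum_i\frac1{n_i-1}\Big\{\sum_{a\in i}Y_a^{\otimes2}-\Big(\sum_{a\in i}Y_a\Big)^{\otimes2}\Big\}.$$
By (S5) and $S_i\prec1$, the second term has trace norm $\prec\theta^2$. We may therefore replace $\mathcal D_{\ell\ell'}$ by $\sum_a\Xi_a$, where $\Xi_a=Y_a^\ell\otimes Y_a^{\ell'}-\mathcal C^a_{\ell\ell'}$.

View the $\Xi_a$ as elements of the Hilbert space of Hilbert–Schmidt operators, and let $\mathcal K$ be the sum of their covariance operators. By (S5), $\|\Xi_a\|_{HS}\prec\theta^2$ and $\operatorname{tr}\mathcal K\le C$. If $\|\mathcal M\|_{HS}=1$, then
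$$\sum_a\mathrm E\langle\Xi_a,\mathcal M\rangle_{HS}^2\le\sum_a\mathrm E\|Y_a^\ell\|^2\|\mathcal MY_a^{\ell'}\|^2\le L^C\theta^2\|\mathcal C_{\ell'\ell'}\|+\text{negligible}.$$
Thus $\|\mathcal K\|\le L^C\theta^2$ and $\|\mathcal K\|_{HS}\le(\|\mathcal K\|\operatorname{tr}\mathcal K)^{1/2}\le L^C\theta$. Lemma S1 now gives
$$\Big\|\sum_a\Xi_a\Big\|_{HS}\prec1,\qquad \Big\langle\sum_a\Xi_a,\mathcal C_{\ell\ell'}\Big\rangle_{HS}\prec\theta,\qquad \sum_{a\ne b}\langle\Xi_a,\Xi_b\rangle_{HS}\prec\theta.$$
By (S6), the sum $\sum_a\|\Xi_a\|_{HS}^2$ has mean $\Lambda_{\ell\ell'}/2+O(\tau)$. By (S5) and Lemma S1, its deviation from the mean is $\prec\theta^2$.

It remains to bound the operator norm. The noncommutative Khintchine inequality [11, 15] states that, for self-adjoint $P_a$, independent random signs $\epsilon_a$ and Schatten norms of order $q\ge2$,
$$\Big(\mathrm E\big\|\textstyle\sum_a\epsilon_aP_a\big\|_{S_q}^q\Big)^{1/q}\le C\sqrt q\,\big\|(\sum_aP_a^2)^{1/2}\big\|_{S_q}.$$
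As in [17], symmetrize and apply it to $P_a=Y_a^{\otimes2}$. Since $\sum_aP_a^2\preceq\max_a\|Y_a\|^2\,\mathcal C^0$, we obtain, for $q\ge4$,
$$\big\|\,\|\mathcal C^0-\mathrm E\mathcal C^0\|\,\big\|_q\le C\sqrt q\,\big\|\max_a\|Y_a\|\cdot\|\mathcal C^0\|_{HS}^{1/2}\big\|_q\le q^C\theta .$$
∎

**Proof of Theorem 2.** Let $\mathcal N=\{t:\max_i|W_i(t)-1|>L^C\theta^2\}$. Outside a set of data of negligible probability, the following hold:

- The bounds of Lemma S6 hold for all pairs, as inequalities with a factor $L^C$.
- For every $\ell$, the integral $\int_{\mathcal N}\|A_\ell-I\|_{HS}\,d\mu$ is negligible.
- All $W_i$ are positive $\mu$-almost everywhere.

The last property is almost sure under (B2)(a). Under (B2)(b) it follows as in Step 1 of Lemma S5. We fix such data and argue conditionally.

*Step 1: replacing the estimated projection.* Put
$$\tilde T_\ell=\int y_\ell^{*\top}A_\ell^{-1}y_\ell^*\,d\mu.$$
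Since $y_\ell^*(t)\sim\mathcal N(0,A_\ell(t))$, the difference
$$\tilde T_\ell-r_\ell-\omega_\ell\big(\|G^{*\ell}\|^2-\operatorname{tr}\hat{\mathcal C}_{\ell\ell}\big)=\int\big\{y_\ell^{*\top}(A_\ell^{-1}-I)y_\ell^*-\operatorname{tr}(I-A_\ell)\big\}d\mu$$
is a centered Gaussian polynomial. The integrand has standard deviation $\sqrt2\|A_\ell-I\|_{HS}$, so the integral over $\mathcal N$ has negligible standard deviation. Off $\mathcal N$ we have $\|A_\ell^{-1}-I\|\le L^C\theta^2$. The remaining integral therefore has standard deviation at most
$$L^C\theta^2\omega_\ell\|\hat{\mathcal C}_{\ell\ell}\|_{HS}\le L^C\theta^2\omega_\ell.$$
In particular, the standard deviation of $\tilde T_\ell$ is at most $L^C\omega_\ell$.

*Step 2: removing the bootstrap studentization.* The bootstrap observations form a Gaussian model of the type in Section 2. It satisfies (B1) and (B2)(a), with the same $\tau$ and $r_\ell$. Mark its parameters by hats. Then $\tilde T_\ell$ is the squared norm of its projected Gaussian sum, so $2\hat s_\ell^2=\operatorname{Var}^*\tilde T_\ell$ and $\hat s_\ell\le L^C\omega_\ell$.

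The covariance operator defining $\hat s_\ell$ is a sum of positive operators, one for each group. The $i$th has trace $\hat h_{\ell i}$ and rank less than $n_i$. Its squared Hilbert–Schmidt norm is therefore at least $\hat h_{\ell i}^2/n_i$. Hence $\hat\nu_\ell\le\hat s_\ell$ and $\hat\omega_\ell\le L^C\omega_\ell$.

Apply Lemma S5 to this model, with the same $L$. Restore the diagonal terms as at the end of the proof of Theorem 1. Outside an event of negligible conditional probability, we get $|T_\ell^*-\tilde T_\ell|\le L^C\theta\omega_\ell$ for all $\ell$. With Step 1,
$$\bar T^*\approx\big(\|G^{*\ell}\|^2-\operatorname{tr}\hat{\mathcal C}_{\ell\ell}\big)_\ell.$$

*Step 3: Gaussian interpolation.* Let $G$ have covariance $\mathcal C$, with $G$, $G^*$ and $N$ independent. Then $G_u=\sqrt u\,G^*+\sqrt{1-u}\,G$ has covariance $\mathcal C+u\mathcal D$. Put
$$U_u=\big(\|G_u^\ell\|^2-\operatorname{tr}(\mathcal C+u\mathcal D)_{\ell\ell}\big)_\ell+\sqrt{1-u^2}\,N.$$
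Thus $U_0$ has the law of $Q+N$, and $U_1$ is the vector obtained in Step 2. Gaussian integration by parts gives
$$\frac d{du}\mathrm E^*f(U_u)=\sum_{\ell,\ell'}\mathrm E^*\,\partial_\ell\partial_{\ell'}f(U_u)\,\big\{2\langle G_u^\ell,\mathcal D_{\ell\ell'}G_u^{\ell'}\rangle-u\Lambda_{\ell\ell'}\big\}.$$
Here the terms $\partial_\ell f\cdot\operatorname{tr}\mathcal D_{\ell\ell}$ have cancelled against the derivative of the centering.

The expression in braces has mean
$$2\langle\mathcal D_{\ell\ell'},\mathcal C_{\ell\ell'}\rangle_{HS}+u\big(2\|\mathcal D_{\ell\ell'}\|_{HS}^2-\Lambda_{\ell\ell'}\big)$$
and standard deviation at most $C\|\mathcal D_{\ell\ell'}\|\max_j\|(\mathcal C+u\mathcal D)_{jj}\|_{HS}$. Both are bounded by $L^C\theta$, so the expression is $\prec\theta$. By Lemma S2, the derivative is bounded in absolute value by $L^C\phi\theta\,\mathrm E^*\sum_\ell f_\ell(U_u)$ plus a negligible term. This implies (S1), and the theorem follows. ∎

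**Proof of Theorem 3.** Take $\varepsilon$ from Theorems 1 and 2, and let $\delta=e^{-2L}$. Center and scale all critical values in the same way as $\bar T$. Let $q_\ell(\beta)$ be the $(1-\beta)$-quantile of $\tilde Q_\ell=Q_\ell+N_\ell$, and put
$$\Psi(\beta)=1-\mathrm P(\tilde Q\le q(\beta)).$$
The marginal laws are continuous. Hence $\beta\le\Psi(\beta)\le R\beta$, and $\Psi$ is nondecreasing and Lipschitz with constant $R$.

Put $\kappa=C(L^2\varepsilon+R\delta)$, and note that $R\delta\le1/n\le\tau$. We may assume that $\kappa$ is smaller than a constant depending on $\alpha$, since otherwise (a) and (b) are trivial. By Lemma S4,
$$\big|\mathrm P(\tilde Q\le q(\beta')+u)-(1-\Psi(\beta))\big|\le\kappa-2\delta\tag{S9}$$
whenever $\delta<\beta<\frac12-\delta$, $|\beta'-\beta|\le\delta$ and $|u|\le2\varepsilon$. Choose $\beta_\pm$ with $\Psi(\beta_\pm)=\alpha\pm2\kappa$. Both lie in the range covered by (S9).

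Work on the event of Theorem 2. Letting all coordinates but one tend to infinity in the definition of closeness gives
$$q(\beta+\delta)-\varepsilon\le\hat q(\beta)\le q(\beta-\delta)+\varepsilon.\tag{S10}$$
Theorem 2, (S9) and (S10) yield
$$\mathrm P^*(\bar T^*\le\hat q(\beta_+))\le\mathrm P(\tilde Q\le q(\beta_+-\delta)+2\varepsilon)+\delta<1-\alpha,$$
$$\mathrm P^*(\bar T^*\le\hat q(\beta_-))\ge\mathrm P(\tilde Q\le q(\beta_-+\delta)-2\varepsilon)-\delta>1-\alpha.$$
Thus $\beta_-\le\tilde\beta\le\beta_+$. With probability at least $1-\delta$, the critical vector therefore lies between two deterministic vectors:
$$q(\beta_++\delta)-\varepsilon\le\hat q(\tilde\beta)\le q(\beta_--\delta)+\varepsilon.\tag{S11}$$

(a) Put $x=q(\beta_++\delta)-2\varepsilon$. Theorem 1 and (S11) give $1-\mathrm{Err}\ge F(x)-2\delta$. By (S9),
$$\mathrm P(\tilde Q\le x)\ge1-\alpha-3\kappa>\tfrac12.$$
Lemma S3 now gives $F(x)\ge1-\alpha-3\kappa$, which proves (a).

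(b) In the same way, $1-\mathrm{Err}\le F(q(\beta_--\delta)+2\varepsilon)+2\delta$. By (1), outside probability $\delta$,
$$|N|_\infty\le w:=C\sqrt L\,\max_\ell\nu_\ell/s_\ell.$$
Hence, by Lemma S4 and (S9),
$$1-\mathrm{Err}\le\mathrm P(\tilde Q\le q(\beta_--\delta)+2\varepsilon+w)+3\delta\le1-\alpha+C\kappa+CL^2w.$$

(c) By (1), for some $\ell$, possibly varying along the sequence, $\Lambda_{\ell\ell}$ is bounded away from zero. Let $x$ be as in (a). Since $\beta_+\ge\alpha/R$, Chebyshev's inequality shows that $x_\ell$ is bounded above.

Fix $M$ with $\frac12+M^{-2}<1-\alpha$. Suppose $|v_\ell|\ge x_\ell+M$. Then one of the vectors $x\pm v$ has $\ell$th coordinate at most $-M$. Since $\operatorname{Var}Q_\ell\le2$, the left side of (S2) is then at most $\frac12+M^{-2}$. For all other $v$ it is at most $F(x)$. Therefore
$$F(x)-\mathrm P(\tilde Q\le x)\ge\mathrm P(|N_\ell|\ge x_\ell+M)\,\big(F(x)-\tfrac12-M^{-2}\big).$$
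The right side is bounded away from zero along the sequence. Together with the inequalities in (a), this proves (c).

For Remark 4, observe that the bootstrap law was used only through its marginal distribution functions and through its joint distribution function at two deterministic points. With $B$ replicates, the Dvoretzky–Kiefer–Wolfowitz and Hoeffding inequalities bound all these errors by $C\sqrt{L/B}$, outside an event of negligible probability. The argument then applies with $\delta+C\sqrt{L/B}$ in place of $\delta$. ∎

**Proof of Theorem 4.** We first bound the critical value. Consider one group of size $m\ge6$, observed at $m$ independent time points with continuous marginals.

The bootstrap integrand is a squared Student variable with $m-1$ degrees of freedom. Its mean is $(m-1)/(m-3)$ and its variance is bounded. It is an even function of a Gaussian vector. By Mehler's formula, the covariance between its values at $s$ and $t$ is at most $C\hat\rho(s,t)^2$, where $\hat\rho$ is the sample correlation. For $s\neq t$, averaging over permutations of one sample gives $\mathrm E\hat\rho(s,t)^2=1/(m-1)$.

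For $k$ independent groups of this kind and $H_1$ the identity, we obtain $\mathrm E\operatorname{Var}^*T_1^*\le Ck/m$. Since $\tilde\beta\ge\alpha$, Chebyshev's inequality gives
$$\hat q_1(\tilde\beta)\le k\,\frac{m-1}{m-3}+O_P(\sqrt{k/m}).\tag{S12}$$

(a) Write $\mu_j=\mathrm EX^j$. For one group and one time point,
$$\mathrm ES^2V=\frac{\mu_4-1}m,\qquad \mathrm ES^2(1+V-S^2)\to-2,\qquad m\,\mathrm ES^2V^2\to\mu_4-1+2\mu_3^2.$$
The two limits follow from the central limit theorem and uniform integrability. Now use (S3), (S7) and
$$W^{-1}=1-(W-1)+(W-1)^2-(W-1)^3/W.$$
This gives the classical expansion
$$\mathrm E\,S^2/W=1+(2+2\mu_3^2)/m+o(1/m).$$
Here $\mu_3=2$, so $\mathrm ET_1=k\{1+10/m+o(1/m)\}$. By independence and (S7), $\operatorname{Var}T_1\le Ck/m$. Comparing with (S12),
$$T_1-\hat q_1(\tilde\beta)\ge(8+o(1))\,k/m-O_P(\sqrt{k/m}).$$
The right side is positive with probability tending to one.

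(b) Let $\mu$ be uniform on $n$ points, and put
$$X(t)=\sqrt{1-w}\,\xi(t)+\sqrt w\,\zeta,\qquad w=Mn^{-1/2}.$$
Here the $\xi(t)$ are independent standard normal variables, and $\zeta$ is an independent standardized Bernoulli$(\lambda/n)$ variable. For large $n$, the marginal densities are uniformly bounded and $\mathrm EX(t)^4\le C(1+M^2/\lambda)$.

With probability tending to $e^{-\lambda}$, the sample contains no Bernoulli success. On this event the data are, up to scale, standard Gaussian white noise shifted by a constant $d$, where $M\lambda n^{-1/2}\le nd^2\to0$. Then $T_1$ is an average of $n$ independent variables with mean $(1+nd^2)(n-1)/(n-3)$ and bounded variance.

The shift does not affect the critical value. By (S12),
$$T_1-\hat q_1(\tilde\beta)\ge n^{-1/2}\{M\lambda-O_P(1)\},$$
where the asymptotic bound for the $O_P(1)$ term does not depend on $M$ or $\lambda$. Choose $\lambda$ small and then $M$ large. ∎

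**Proof of Theorem 5.** Since $\mathrm E\|X_{i1}\|^2=1$, the Hilbert space central limit theorem [14, Chapter 10] gives $S\to Z$ in distribution. Also $\Pi_\ell(t)\to\Pi_\ell^\infty(t)$ for each $t$. The extended continuous mapping theorem yields $(\|\Pi_\ell S\|^2)_\ell\to T^\infty$.

(b) By (S4),
$$\big|\mathrm{TF}_\ell\,\mathbb 1_{\mathcal B^c}-|\Pi_\ell S|^2\big|\le g\,|S|^2,\qquad g=\min\{1,\,2\max_i|W_i-1|\}.$$
For fixed $t$, we have $g(t)\to0$ in probability. The variables $|S(t)|^2$ are uniformly integrable, because they converge in law and have the same mean $k$ as their limit. Dominated convergence gives $\mathrm E\int g|S|^2d\mu\to0$.

Hence $T'_\ell=\int_{\mathcal B^c}\mathrm{TF}_\ell\,d\mu$ satisfies $(T'_\ell)_\ell\to T^\infty$, which proves sufficiency. Conversely, suppose $T_\ell$ has the same limit. Since $T_\ell\ge T'_\ell$ and $\mathrm E(\arctan T_\ell-\arctan T'_\ell)\to0$, tightness gives $T_\ell-T_\ell'\to0$ in probability.

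(a) The conditional covariance operator of $S_i^*$ is the sample covariance operator of the $X_{ij}$. By the law of large numbers in the space of trace-class operators, it converges in trace norm to the covariance operator of $Z_i$. Thus $(\|\Pi_\ell S^*\|^2)_\ell\to T^\infty$ conditionally, in probability.

For fixed $t$, the bootstrap sample variances divided by $\sigma_i^2(t)$ tend to one in probability. So $\mathrm{TF}_\ell^*(t)-|\Pi_\ell S^*(t)|^2\to0$ in probability. By (S4), applied to the groups with $W_i(t)>0$, the first term is bounded by a sum of at most $k$ squared Student variables. The second is at most $\sum_iW_i(t)\chi_i^2$, where the $\chi_i^2$ are chi-square variables with one degree of freedom, independent of the data, and $W_i(t)\to1$ in $L^1$.

The difference is therefore uniformly integrable, and its absolute mean is bounded uniformly in $t$. Dominated convergence gives $\mathrm E\big|T_\ell^*-\|\Pi_\ell S^*\|^2\big|\to0$, which proves (a). ∎
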